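\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bal}{\boldsymbol{\alpha}}

\begin{document}

\title{\LARGE \bf Reweighted Greedy Policies and Group-Based Active Diagnosis with a Budget Logarithmic in the Number of Sensor Fault Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many sensing actions an efficient policy needs in order to compete with the best policy that takes $k$ actions. The guarantee $1-e^{-\ell/\zeta k}$ of Yong, Gao and Ozay requires a budget $\ell$ proportional to a factor $\zeta$, which for persistent sensor faults can be as large as the number $|\Q|$ of fault modes. First, we extend their theorem to greedy policies that reweight several goals at every step. Then, for group-based active diagnosis with an arbitrary prior, we show that such a policy comes within $k\ln(2|\Q|)/\ell$ of the optimal $k$-step reward. For independent sensor faults, both the budget and the running time are polynomial, rather than exponential, in the number of sensors. We further prove that, unless $\mathrm{P}=\mathrm{NP}$, the trade-off between budget and reward attained by this policy is asymptotically optimal, including its constants. Finally, for instances with a very small optimal reward, we give a ratio guarantee in which $\zeta$ is added to the logarithmic accuracy term instead of multiplying it.
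\end{abstract}

\section{Introduction}

Many diagnosis tasks allow only a few measurements, each of which may be chosen after seeing the earlier ones. Examples include locating failed components in an aircraft power system \cite{maillet2013} and identifying a toxic substance in an emergency \cite{bellala2012}. When the sensors themselves can fail, a single system state has many possible signatures, and it can be ruled out only after all of them have been contradicted. It is therefore important to know how the number of sensor fault modes affects the budget that an efficient policy needs.

\emph{Literature Review.} Golovin and Krause \cite{golovin2011} proved that, for adaptive monotone submodular rewards, $\ell$ greedy actions collect a fraction $1-e^{-\ell/k}$ of the best $k$-step reward. Yong, Gao and Ozay \cite[Theorem 1]{yong2017} obtained $1-e^{-\ell/\zeta k}$ under $\zeta$-weak adaptive submodularity. Fujii and Sakaue \cite{fujii2019} replaced $1/\zeta$ by the adaptive submodularity ratio $\gamma$, and Weitzman and Sabato \cite{weitzman2024} extended that bound to non-greedy policies and average costs. For deterministic set functions, a finer bound of the same type is due to Chamon and Ribeiro \cite{chamon2017}. In all of these results, the budget for a given accuracy scales linearly with the parameter that measures the failure of submodularity.

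Group-based active diagnosis was introduced in \cite{yong2017} and extended to noisy readings in \cite{yong2018}. Theorem 2 of \cite{yong2017} asserts a greedy ratio of $1-e^{-1/\zeta}$ for it, where $\zeta\le|\Q|$ for equally likely modes. However, the proposition behind that theorem was refuted in \cite[Appendix G.2]{fujii2019}, and the ratio $\gamma$ of this reward can be zero (cf.\ Section \ref{sec:examples}). The bounds above thus give no guarantee on general instances. Other work on groups and persistent noise \cite{bellala2012,golovin2010,jia2024} minimizes the cost of complete identification, which is a different objective. The closest non-adaptive problem that we know of is partial set multi-cover, where only fully covered elements count and bicriteria algorithms are available \cite{shi2018}.

\emph{Contributions.} We generalize \cite[Theorem 1]{yong2017} to \emph{reweighted greedy policies}, which follow a potential that changes with time (Theorem \ref{thm:general}). A linear potential gives the exact worst-case ratio of the ordinary greedy policy. A logarithmic potential handles rewards that count completed goals, which need not be weakly adaptive submodular for any finite $\zeta$.

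Our main result (Theorem \ref{thm:main}) concerns group-based active diagnosis. For every prior, a reweighted greedy policy is within $\delta$ of the optimal $k$-step reward once
\[
\ell\ \ge\ k\ln(2|\Q|)/\delta .
\]
The dependence on $|\Q|$ is exponentially smaller than the one claimed in \cite{yong2017}. This guarantee is additive and uses more than $k$ actions, and we show that both features are unavoidable. In fact, Theorems \ref{thm:main} and \ref{thm:hard} determine the best reward that can be guaranteed in polynomial time at every budget $\theta k\ln|\Q|$, as $|\Q|\to\infty$, assuming only $\mathrm{P}\ne\mathrm{NP}$.

Furthermore, we treat instances whose optimal reward is too small for an additive bound to be useful. After a warm-up whose length does not depend on $k$, a ratio close to $\rho$ costs $k(\rho\zeta+\ln\frac1{1-\rho})$ actions (Theorem \ref{thm:ratio}). The formula of \cite{yong2017} asks for $k\zeta\ln\frac1{1-\rho}$.

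Several of our tools have precedents. Time-varying greedy objectives appear in \cite{feldman2021,harshaw2019}, and weights inversely proportional to a residual appear in \cite{azar2011}. Scoring actions by the pairs they separate is used in \cite{golovin2010}, and following the majority outcomes of an optimal tree is a standard argument (e.g., \cite{dasgupta2004}). Our reduction builds on Feige's partition systems \cite{feige1998} and on a sampling step in the spirit of \cite{moshkovitz2014}.

\section{Motivation: Electrical Systems with Many Fault-Prone Sensors}

In the aircraft circuits of \cite{maillet2013,yong2017}, an action sets the controllable contactors, and the outcome is the vector of sensor readings. Each sensor may be healthy, inverted or stuck, and it stays that way throughout the diagnosis. With $s$ such sensors there are $|\Q|=3^s$ modes. Even where the guarantee of \cite{yong2017} applies, it needs on the order of $3^sk$ actions to certify a constant fraction of the optimum. The time per action reported there also grows linearly with $|\Q|$.

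The reward itself causes a second difficulty. An action may contradict all but one of the modes of a state and still earn nothing. A useful policy must give partial credit for such progress, but it must not spend its budget on states that it cannot eliminate in time. The potential introduced next balances these two needs.

\section{Reweighted Greedy Policies}

\subsection{Mathematical Preliminaries and Definitions}

A hidden object $\mathbf X$ is drawn from a known positive prior $\PP$ on a finite set. An action $v$ from a finite set $\V$ returns the outcome $\mu(v,\mathbf X)$. A partial realization $\psi$ is a set of action--outcome pairs whose set $\Lambda(\psi)$ of compatible objects is nonempty. Conditioning on $\psi$ means conditioning on $\mathbf X\in\Lambda(\psi)$.

A policy $\pi$ chooses each action from the history so far, and $\Psi_\pi$ denotes the random partial realization that it produces. Let $\Pi_k$ be the set of deterministic policies that take at most $k\ge1$ actions. Randomization cannot increase the optimal expected reward, so we compare only with $\Pi_k$.

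For a function $F$ of partial realizations, we write
\[
\Delta_F(\pi|\psi)\triangleq\E[F(\psi\cup\Psi_\pi)-F(\psi)\,|\,\psi],
\]
and we regard an action as a one-step policy. A reward $f(A,\mathbf x)\ge0$ is identified with $F(\psi)=\E[f(A_\psi,\mathbf X)|\psi]$, where $A_\psi$ is the set of actions in $\psi$. We set $f_{avg}(\pi)\triangleq\E[F(\Psi_\pi)]$ and $f^*_k\triangleq\max_{\pi\in\Pi_k}f_{avg}(\pi)$.

\begin{defn}[Weak Adaptive Submodularity \cite{golovin2011,yong2017}]
$F$ is \emph{adaptive monotone} if $\Delta_F(v|\psi)\ge0$ for all $v$ and $\psi$. For $\zeta\ge1$, it is \emph{$\zeta$-weakly adaptive submodular} if $\Delta_F(v|\psi')\le\zeta\Delta_F(v|\psi)$ whenever $\psi\subseteq\psi'$ and $v\notin A_{\psi'}$.
\end{defn}

We consider finitely many goals $i$, each with a weight $w_i\ge0$ and a \emph{residual} $r_i(\psi)\ge0$ that measures the work left. A residual is \emph{nonincreasing} if $r_i(\psi')\le r_i(\psi)$ for $\psi\subseteq\psi'$. For a vector $c\ge0$, let $\Delta_c$ stand for $\Delta_F$ with $F=-\sum_ic_ir_i$.

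\begin{defn}[Lookahead Factor]
The residuals have \emph{lookahead factor} $\kappa\ge1$ if, for all $c\ge0$, all $\psi$ and all $\pi\in\Pi_k$,
\begin{align}\label{eq:look}
\Delta_c(\pi|\psi)\le\kappa\max_{v\in\V}\Delta_c(v|\psi).
\end{align}
\end{defn}

\begin{defn}[Schedule]\label{def:schedule}
Functions $h_0,\dots,h_\ell$ on $[0,\infty)$ with $h_t(0)=0$ form a \emph{$\kappa$-schedule} if, for each $t<\ell$, the function $\sigma_t(r)\triangleq(h_{t+1}(r)-h_t(r))/r$ on $r>0$ satisfies:

(i) $\sigma_t(r)$ is nonnegative and nonincreasing, and $r\sigma_t(r)$ is nondecreasing;

(ii) $h_{t+1}(r)-h_{t+1}(r')\ge\kappa\sigma_t(r)(r-r')$ for $0\le r'\le r$.

\noindent By convention, $\sigma_t(0)=0$.
\end{defn}

We use two schedules, both verified in Appendix \ref{app:general}:
\begin{align}
h_t(r)&=(1-1/\kappa)^{\ell-t}\,r,\label{eq:lin}\\
h_t(r)&=\ln(1+e^{t/\kappa}r/M),\qquad M\ge1.\label{eq:log}
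\end{align}

\subsection{The Reweighted Greedy Rule}

Having observed $\psi_t$ after $t$ actions, the reweighted greedy policy $\pi^{rg}$ sets $c_i=w_i\sigma_t(r_i(\psi_t))$ and takes
\begin{align}\label{eq:rule}
v_{t+1}\in\arg\max_{v\in\V}\Delta_c(v|\psi_t).
\end{align}
Ties are broken by any fixed rule, and $\pi^{rg}_\ell$ denotes the first $\ell$ steps. Under \eqref{eq:log}, a unit of residual is worth about the same for all goals of equal weight with $r_i\ll Me^{-t/\kappa}$. Above this threshold, its worth is roughly proportional to $1/r_i$. As the threshold falls, the policy increasingly favors the goals that are nearly complete. It does not need to know $\ell$.

\subsection{Performance Guarantees for Active Diagnosis}

\begin{prob}[Active Diagnosis with Two Budgets]\label{prob:1}
Given $k$ and $\ell$, find an efficiently computable $\pi\in\Pi_\ell$ whose expected reward is as close as possible to $f^*_k$, or exceeds it.
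\end{prob}

The following results are proved in Appendix \ref{app:general}.

\begin{prop}\label{prop:weak}
If every $-r_i$ is adaptive monotone and $\zeta$-weakly adaptive submodular, then $1+\zeta(k-1)$ is a lookahead factor.
\end{prop}

\begin{thm}\label{thm:general}
Let the residuals be nonincreasing with lookahead factor $\kappa$, let $(h_t)$ be a $\kappa$-schedule, and put $H_t(\psi)\triangleq\sum_iw_ih_t(r_i(\psi))$. Then, for every $\pi^*\in\Pi_k$,
\[
\E[H_\ell(\Psi_{\pi^{rg}_\ell})-H_\ell(\Psi_{\pi^*})]\le H_0(\emptyset)-\E[H_0(\Psi_{\pi^*})].
\]
For the schedule \eqref{eq:lin}, the residuals need not be nonincreasing if each $r_i$ is positive and $-r_i$ is adaptive monotone.
\end{thm}

\begin{cor}[Exact Greedy Ratio]\label{cor:lin}
If $f\ge0$ is adaptive monotone and $\zeta$-weakly adaptive submodular, then the ordinary greedy policy satisfies
\[
f_{avg}(\pi^{greedy}_\ell)\ge\Big(1-\big(1-\tfrac1{1+\zeta(k-1)}\big)^{\ell}\Big)f^*_k .
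\]
For all $\zeta$, $k$ and $\ell$, equality holds for some instance with $f_k^*=1$ and some tie-breaking rule.
\end{cor}

Corollary \ref{cor:lin} sharpens \cite[Theorem 1]{yong2017}, and its inequality is the adaptive counterpart of \cite[Theorem 1]{chamon2017}. Taking $\kappa=k/\gamma$ in the same argument gives the bound of \cite{fujii2019}. The equality case shows that no analysis of the ordinary greedy policy can remove the linear dependence on $\zeta$. Our main gain comes from the logarithmic schedule.

\begin{cor}[Completed Goals]\label{cor:log}
Let the residuals be integer-valued and nonincreasing, with lookahead factor $\kappa$. Let $\sum_iw_i=1$, and let the reward be $\sum_{i:\,r_i(\psi)=0}w_i$. Use \eqref{eq:log} with $M\ge\max\{1,\sum_iw_ir_i(\emptyset)\}$. Then
\begin{align}
f_{avg}(\pi^{rg}_\ell)&\ge\frac{\ell f^*_k-\kappa\ln(2M)}{\ell-\kappa\ln M}&&\text{if }\ell>\kappa\ln M,\label{eq:curve}\\
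f_{avg}(\pi^{rg}_\ell)&\ge f^*_k-\frac{\kappa\ln(2M)}{\ell}&&\text{for all }\ell\ge1.\label{eq:additive}
\end{align}
\end{cor}

\section{Near-Optimal Group-Based Active Diagnosis with a Logarithmic Budget}

\subsection{Problem Setup}

\subsubsection{Mathematical formulation}
The objects are now the pairs $(x,q)\in\X\times\Q$ of a state and a mode with $\PP[x,q]>0$. For a set $\Lambda$ of objects, let $W(\Lambda)$ be the sum of $\PP[x]$ over the states $x$ that occur in $\Lambda$. Thus $\PP[\Lambda]\le W(\Lambda)\le1$. The reward of \cite{yong2017} is the prior mass of the eliminated states,
\begin{align}\label{eq:reward}
F(\psi)=1-W(\Lambda(\psi)).
\end{align}
The factor proposed for this reward in \cite{yong2017} is
\[
\zeta_G\triangleq\max_\psi\ W(\Lambda(\psi))\big/\PP[\Lambda(\psi)] .
\]
There, $\psi$ has at most $k+1$ actions. We allow all $\psi$, since $\ell$ may exceed $k$. This may increase the factor, but $\zeta_G\le|\Q|$ still holds when the modes are equally likely given the state.

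\subsubsection{Problem statement}
\begin{prob}[Group-Based Active Diagnosis]\label{prob:2}
Solve Problem \ref{prob:1} for the reward \eqref{eq:reward}.
\end{prob}

We make each state a goal, with
\begin{align}\label{eq:res}
w_x=\PP[x],\qquad r_x(\psi)=|\{q:(x,q)\in\Lambda(\psi)\}| .
\end{align}
Then \eqref{eq:reward} is exactly the weight of the completed goals. We call an instance \emph{reduced} if no two objects with the same state agree on all actions. Merging such objects changes neither the outcomes nor the reward.

\subsubsection{Independent persistent faults (special case)}
Here $q=(q_1,\dots,q_s)$, where sensor $i$ is either healthy or has one of $p$ faults, and it reads $\mu_i(v,x,q_i)$. The modes $q_i$ are independent given $x$, and $|\Q|=(p+1)^s$.

\subsection{Reweighted Greedy Policy: Group-Based Active Diagnosis}

We use \eqref{eq:log} with $\kappa=k$. A state with $r_x=r_x(\psi_t)>0$ then receives the weight
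\[
c_x=\frac{\PP[x]}{r_x}\,\ln\frac{M+e^{(t+1)/k}r_x}{M+e^{t/k}r_x}.
\]
Let $\Lambda_{v,y}$ be the set of objects in $\Lambda(\psi_t)$ with outcome $y$ under $v$. Rule \eqref{eq:rule} becomes
\begin{align}\label{eq:grouprule}
v_{t+1}\in\arg\min_{v\in\V}\sum_y\PP[\Lambda_{v,y}]\sum_{(x,q)\in\Lambda_{v,y}}c_x .
\end{align}

For independent faults, the modes need not be enumerated. Let $\Q_{x,i}$ be the set of modes of sensor $i$ that have positive probability given $x$ and explain its readings so far. Then $r_x=\prod_i|\Q_{x,i}|$, and the objective in \eqref{eq:grouprule} equals
\[
\sum_{x,x'}\PP[x]\,c_{x'}\prod_{i=1}^s\ \sum_{\substack{q_i\in\Q_{x,i},\ q_i'\in\Q_{x',i}\\ \mu_i(v,x,q_i)=\mu_i(v,x',q_i')}}\PP[q_i|x].
\]
One step therefore costs $O(|\V||\X|^2s(p+1)^2)$ operations.

\subsection{Near-Optimality Performance Guarantees}

The weights $c_x$ need not be proportional to the probabilities of the objects. Nevertheless, \eqref{eq:look} holds with the same factor as for adaptive submodular functions, as we prove in Appendix \ref{app:group}.

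\begin{prop}[Lookahead Factor]\label{prop:pair}
For every prior, the residuals \eqref{eq:res} have lookahead factor $k$.
\end{prop}

\begin{thm}\label{thm:main}
Consider any instance of Problem \ref{prob:2} and let $M=|\Q|$. For a reduced instance, one may instead take $M=\min\{|\Q|,\zeta_G\}$. Then the policy \eqref{eq:grouprule} satisfies
\[
f_{avg}(\pi^{rg}_\ell)\ge f^*_k-\frac{k\ln(2M)}{\ell}
\]
for all $\ell\ge1$. Moreover, for $\ell>k\ln M$,
\[
f_{avg}(\pi^{rg}_\ell)\ge\frac{\ell f^*_k-k\ln(2M)}{\ell-k\ln M}.
\]
\end{thm}

Hence a ratio of $1-\varepsilon$ is reached once $\ell\ge k\ln(2M)/(\varepsilon f^*_k)$. With $s$ fault-prone sensors, the additive error is at most $k(s\ln(p+1)+\ln2)/\ell$, however small the fault probabilities are.

\begin{rem}
An error of $\epsilon$ in each $c_x$ changes every $\Delta_c$ by at most $\epsilon|\X||\Q|$, and these errors add up over the $\ell$ steps of the proof. Rounding the weights to polynomially many bits thus has an exponentially small effect on the bounds.
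\end{rem}

\subsection{Optimality of the Budget}

For $\theta>0$ and $\varphi\in(0,1)$, define
\[
\Gamma(\theta,\varphi)\triangleq
\begin{cases}
(\theta\varphi-1)/(\theta-1)&\text{if }\theta\varphi>1,\\
0&\text{otherwise.}
\end{cases}
\]
If $f^*_k\ge\varphi$ and $\ell=\lfloor\theta k\ln|\Q|\rfloor$, then Theorem \ref{thm:main} guarantees a reward of $\Gamma(\theta,\varphi)-o(1)$ as $|\Q|\to\infty$, uniformly in $k$. Part (a) of the next theorem, proved in Appendix \ref{app:hard}, shows that this whole curve is optimal.

\begin{thm}\label{thm:hard}
Assume $\mathrm P\ne\mathrm{NP}$. Consider deterministic polynomial-time policies, and instances with a uniform prior on $\X\times\Q$ and a tabulated outcome map.

(a) Fix $\theta>0$, $\varphi\in(0,1)$ and $\eta>0$. For every sufficiently large constant $m$, no policy with budget $\lfloor\theta k\ln m\rfloor$ obtains $\Gamma(\theta,\varphi)+\eta$ on all instances with $|\Q|=m$ and $f^*_k\ge\varphi$.

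(b) Fix $m\ge3$, $\lambda\ge1$ and $\rho>4\lambda/(m-2)$. No policy with budget $\lfloor\lambda k\rfloor$ obtains $\rho f^*_k$ on all instances with $|\Q|=m$.

(c) If $|\Q|$ is part of the input, no policy with budget $k$ obtains a positive reward on all instances with $f^*_k>0$.
\end{thm}

In particular, for fixed $\delta\in(0,1)$, the least budget that guarantees additive error $\delta$ in polynomial time is $(1+o(1))k\ln|\Q|/\delta$. To see the lower bound, let $\theta<1/\delta$ and apply (a) with $\delta<\varphi<\min\{1,1/\theta\}$ and $\eta=\varphi-\delta$. Part (c) shows that no efficient policy can satisfy \cite[Theorem 2]{yong2017} as stated.

\subsection{Ratio Guarantees for Small Rewards}

By Theorem \ref{thm:hard}(b), a constant ratio that holds for arbitrarily small $f^*_k$ requires a budget linear in $|\Q|$. The following polynomial-time two-stage policy $\pi^{two}_\ell$ attains this order.

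In the first $t_0$ steps, it takes an action that maximizes the \emph{split} $\PP[\Lambda(\psi_t)]-\max_y\PP[\Lambda_{v,y}]$. Let $\Lambda$ be the resulting set of compatible objects, and let $y_v$ be a most likely outcome of $v$ in $\Lambda$. For $A\subseteq\V$, define
\begin{align*}
U(A)&\triangleq\{\mathbf x\in\Lambda:\mu(v,\mathbf x)=y_v\text{ for all }v\in A\},\\
G(A)&\triangleq\PP[\Lambda]-\PP[U(A)],\\
J(A)&\triangleq\PP[\Lambda]-\PP[U(A)]\,W(U(A)).
\end{align*}
The policy computes one set by $\ell-t_0$ greedy steps on $G$ and another by $\ell-t_0$ greedy steps on $J$. It then performs the set with the larger value of $J$. Appendix \ref{app:ratio} proves the following.

\begin{thm}\label{thm:ratio}
Let $\rho\in(0,1)$, let $t_0\ge\zeta_G$ be an integer, and put $\hat\zeta\triangleq\min\{\zeta_G,1+\zeta_G/2\}$. If
\[
\ell\ge t_0+k\min\Big\{\rho\zeta_G+\ln\tfrac1{1-\rho},\ \hat\zeta\ln\tfrac1{1-\rho}\Big\},
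\]
then $f_{avg}(\pi^{two}_\ell)\ge(1-\zeta_G/t_0)\,\rho f^*_k$.
\end{thm}

The first term of the minimum makes the cost of $\zeta_G$ additive. The second shows that, for fixed $\zeta_G$ and $\ell=k\to\infty$, the choice $t_0=\lceil\sqrt k\rceil$ gives the ratio $1-e^{-1/\hat\zeta}-o(1)$. Its limit is at least $1-e^{-1/\zeta_G}$, and is larger when $\zeta_G>2$.

\section{Examples}\label{sec:examples}

\subsection{A system with two modes}

Let $x=(b,j)\in\{0,1\}\times\{1,\dots,n\}$ and $q\in\{0,1\}$ be uniform, so that $\zeta_G=2$. Action $v'$ returns $q$, action $v''$ returns $q\oplus b$, and action $u_i$ reports whether $j=i$. Together, $v'$ and $v''$ reveal $b$, so $f^*_2\ge1/2$. Neither has any benefit before the other is taken, so $\gamma=0$.

For $\ell\le n-2$, the ordinary greedy policy takes only actions $u_i$ until it finds $j$. It finds $j$ with probability $\ell/n$, and otherwise it earns $\ell/n$. Its expected reward is thus at most $2\ell/n$, which tends to zero as $n$ grows. In contrast, rule \eqref{eq:grouprule} gives all states equal weights in its first two steps. For $n\ge3$, it takes $v'$ and $v''$ and earns $1/2$.

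\subsection{A system with ten fault-prone sensors}

Let $|\Q|=3^{10}$, suppose that $f^*_k\ge0.9$, and aim for $90\%$ of $f^*_k$. The formula $1-e^{-\ell/|\Q|k}$ reaches this level only when $\ell>1.3\times10^5\,k$. The second bound of Theorem \ref{thm:main} reaches it at $\ell=31k$, for any fault probabilities.

\section{Conclusions and Future Directions}

We extended the greedy guarantee for weakly adaptive submodular rewards to policies that reweight their goals over time. For group-based active diagnosis, this reduces the dependence of the budget on the number of modes from linear to logarithmic, at any fixed additive accuracy. The resulting trade-off is asymptotically the best possible in polynomial time unless $\mathrm P=\mathrm{NP}$.

Natural next steps are to allow non-uniform action costs and to determine the exact trade-off for a fixed small number of modes.

\appendix

\subsection{Proofs for Reweighted Greedy Policies}\label{app:general}

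\begin{lem}\label{lem:schedule}
Both \eqref{eq:lin} and \eqref{eq:log} are $\kappa$-schedules.
\end{lem}
\begin{proof}
For \eqref{eq:lin}, $\sigma_t$ is the constant $(1-1/\kappa)^{\ell-t-1}/\kappa$, and (ii) is an identity. For \eqref{eq:log}, let $a=e^{t/\kappa}/M$ and $a'=ae^{1/\kappa}$. Then $\sigma_t(r)=\int_a^{a'}(1+br)^{-1}db$, which gives (i). Since $b/(1+br)$ increases with $b$,
\[
\sigma_t(r)\le\frac{a'}{1+a'r}\int_a^{a'}\frac{db}{b}=\frac{h_{t+1}'(r)}{\kappa}.
\]
Concavity of $h_{t+1}$ now gives (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weak}]
Both hypotheses are preserved by nonnegative combinations. Let $g=\max_v\Delta_c(v|\psi)\ge0$, and run $\pi$ conditionally on $\psi$. The first action has expected benefit at most $g$. Every later action $v$ is taken at some $\psi'\supseteq\psi$. Its expected benefit is zero if $v\in A_{\psi'}$, and at most $\zeta\Delta_c(v|\psi)\le\zeta g$ otherwise. Summing over at most $k$ steps proves the claim.
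\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Write $\Psi_t=\Psi_{\pi^{rg}_t}$, $\Psi^*=\Psi_{\pi^*}$ and $D_t=H_{t+1}-H_t$. Condition on $\Psi_t=\psi$. Because the policy is deterministic, this is the event $\mathbf X\in\Lambda(\psi)$. Let $c$ be the weights used at this step, so that $\sum_ic_ir_i(\psi)=D_t(\psi)$. Property (ii) gives
\begin{align}\label{eq:step1}
H_{t+1}(\psi)-\E[H_{t+1}(\Psi_{t+1})|\psi]\ge\kappa\Delta_c(v_{t+1}|\psi).
\end{align}
By \eqref{eq:rule} and \eqref{eq:look}, the right-hand side is at least
\[
\Delta_c(\pi^*|\psi)=D_t(\psi)-\E\Big[\sum_ic_ir_i(\psi\cup\Psi^*)\,\Big|\,\psi\Big].
\]
Put $r_i'=r_i(\psi\cup\Psi^*)$. Since $r_i'\le r_i(\psi)$, property (i) gives $c_ir_i'\le w_i\sigma_t(r_i')r_i'$. Since also $r_i'\le r_i(\Psi^*)$, a second use of (i) gives
\begin{align}\label{eq:step2}
\sum_ic_ir_i(\psi\cup\Psi^*)\le D_t(\Psi^*).
\end{align}
Combining these bounds and averaging over $\psi$, we obtain
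\[
\E[H_{t+1}(\Psi_{t+1})]\le\E[H_t(\Psi_t)]+\E[D_t(\Psi^*)].
\]
The theorem follows by summing over $t=0,\dots,\ell-1$.

We used that the residuals are nonincreasing only in \eqref{eq:step1} and \eqref{eq:step2}. For \eqref{eq:lin} with positive residuals, \eqref{eq:step1} is an identity and $c$ does not depend on $\psi$. Inequality \eqref{eq:step2} is needed only in expectation, so it suffices that $\E[r_i(\Psi_t\cup\Psi^*)]\le\E[r_i(\Psi^*)]$. This follows by running $\pi^{rg}_t$ after $\pi^*$ and applying adaptive monotonicity at each step.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lin}]
Use one residual $r=C-F$ of weight one, with $C>\max F$, and use \eqref{eq:lin} with $\kappa=1+\zeta(k-1)$. The ordinary greedy policy obeys \eqref{eq:rule}. Proposition \ref{prop:weak} and Theorem \ref{thm:general} give
\[
f^*_k-f_{avg}(\pi^{greedy}_\ell)\le(1-1/\kappa)^\ell(f^*_k-F(\emptyset)),
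\]
and $F(\emptyset)\ge0$.

For equality, take a single object, $\ell$ decoy actions and $k$ other actions. Let $g(0)=0$ and $g(j)=(1+\zeta(j-1))/\kappa$ for $1\le j\le k$. A set with $i$ decoys and $j$ other actions has reward $1-(1-1/\kappa)^i(1-g(j))$, so $f^*_k=1$. With $b_i=(1-1/\kappa)^i/\kappa$, a decoy has benefit $b_i(1-g(j))$. Any other action has benefit $b_i$ if $j=0$ and $\zeta b_i$ if $j\ge1$. Both hypotheses therefore hold. Breaking ties toward decoys yields $1-(1-1/\kappa)^\ell$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:log}]
Let $\lambda=\ell/\kappa$. Jensen's inequality gives $H_0(\emptyset)\le\ln2$. For $r\ge1$, we have $h_\ell(r)\ge\lambda-\ln M$ and $h_\ell(r)-h_0(r)\le\lambda$, while every $h_t$ vanishes at $r=0$. Theorem \ref{thm:general} with an optimal $\pi^*$ thus gives
\[
(\lambda-\ln M)\big(1-f_{avg}(\pi^{rg}_\ell)\big)\le\ln2+\lambda(1-f^*_k),
\]
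which rearranges to \eqref{eq:curve}. If $\lambda f^*_k\le\ln(2M)$, then \eqref{eq:additive} is trivial. Otherwise, \eqref{eq:curve} applies, its numerator is positive, and its denominator lies in $(0,\ell]$. This gives \eqref{eq:additive}.
\end{proof}

\subsection{Proofs for Group-Based Active Diagnosis}\label{app:group}

\begin{proof}[Proof of Proposition \ref{prop:pair}]
Fix $\psi$, $c$ and $\pi\in\Pi_k$, and let $Z=\sum_xc_xr_x(\psi)$. We may assume $Z>0$. Draw $\mathbf X$ from $\PP[\cdot|\psi]$. Independently, draw $\mathbf X'$ from $\Lambda(\psi)$, giving $(x,q)$ the probability $c_x/Z$. Then $\Delta_c(\pi|\psi)/Z$ is the probability that $\pi$ produces different histories on $\mathbf X$ and $\mathbf X'$. Let $\beta=\max_v\Delta_c(v|\psi)/Z$. We must show that this probability is at most $k\beta$. This is immediate if $k=1$ or $k\beta\ge1$, so assume $\beta<1/k\le1/2$.

For an action $v$, let $y_v$ be a most likely value of $\mu(v,\mathbf X)$. Let $a$ and $b$ be the probabilities that $\mu(v,\mathbf X)\ne y_v$ and that $\mu(v,\mathbf X')\ne y_v$, respectively. By independence, the two outcomes agree with probability at most $1-a$, so $a\le\beta$. They differ whenever exactly one of them equals $y_v$, so $a+b-2ab\le\beta$. Hence
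\[
b\le\bar b(a)\triangleq\frac{\beta-a}{1-2a}.
\]
Since $\beta<1/2$, the function $\bar b$ decreases from $\beta$ to $0$ on $[0,\beta]$.

Follow $\pi$, answering each action $v$ with $y_v$. Let $a_1,\dots,a_k$ be the values of $a$ along this path, padded with zeros if the path is shorter, and put $b_i=\bar b(a_i)$. Both $\sum_ia_i$ and $\sum_ib_i$ are at most $k\beta<1$. By the union bound and independence, $\mathbf X$ and $\mathbf X'$ both follow this path with probability at least
\begin{align*}
&\Big(1-\sum_ia_i\Big)\Big(1-\sum_ib_i\Big)\\
&\qquad=1-k\beta-2\sum_ia_ib_i+\sum_ia_i\sum_ib_i ,
\end{align*}
where we used $a_i+b_i=\beta+2a_ib_i$. The sequences $(a_i)$ and $(b_i)$ are oppositely ordered. Chebyshev's sum inequality therefore gives $\sum_ia_i\sum_ib_i\ge k\sum_ia_ib_i\ge2\sum_ia_ib_i$. The two histories thus agree with probability at least $1-k\beta$.
\end{proof}

Call a maximal set of objects that agree on all actions a \emph{cell}. Every cell $C$ has the form $\Lambda(\psi)$, so $W(C)\le\zeta_G\PP[C]$. In a reduced instance, a cell contains at most one object of each state. Every union $B$ of cells then satisfies
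\begin{align}\label{eq:cells}
W(B)\le\sum_{(x,q)\in B}\PP[x]=\sum_{C\subseteq B}W(C)\le\zeta_G\PP[B].
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The sum $\sum_x\PP[x]r_x(\emptyset)$ lies between $1$ and $|\Q|$. For a reduced instance, it is at most $\zeta_G$, by \eqref{eq:cells} applied to the set of all objects. By Proposition \ref{prop:pair}, Corollary \ref{cor:log} applies with $\kappa=k$.
\end{proof}

\subsection{Proofs for Optimality of the Budget (Theorem \ref{thm:hard})}\label{app:hard}

\subsubsection{A covering problem}
A Label Cover instance consists of a biregular bipartite graph with sides $A$ and $B$, and a map $\phi_e:\Sigma_A\to\Sigma_B$ for each edge $e$. A labeling satisfies $e=(a,b)$ if $\phi_e$ maps the label of $a$ to that of $b$. We use the following standard fact \cite{arora1998,raz1998,feige1998}. For every $\delta>0$, there are constant alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a fraction $\delta$.

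\begin{lem}\label{lem:gap}
Fix a rational $z\in(0,1]$, an integer $N\ge1$, and $\lambda,\epsilon>0$. Put $\chi=1-e^{-z\lambda}$. Given a set system, a list of $N$-tuples of its points, and an integer $k$, it is NP-hard to distinguish the following cases.

\emph{Yes:} Some $k$ sets cover all $N$ points in at least a fraction $z$ of the tuples.

\emph{No:} For every family of at most $\lambda k$ sets and every choice of $j\ge1$ of the $N$ positions, the fraction of tuples that are covered in all these positions is at most $\chi^j+\epsilon$.
\end{lem}

\begin{proof}
We reduce from Label Cover, with constants $d\ge2$, $n$, $K$ and $\delta$ chosen at the end. There is a set $S(\ba,\bal)$ for each $\ba\in A^n$ and $\bal\in\Sigma_A^n$, and $k=|A|^n$.

A \emph{probe} at $b\in B$ is a triple $\xi=(\ba,i,e)$ in which $e$ joins $a_i$ to $b$. A random probe at $b$ has a uniform edge $e$ at $b$, a uniform index $i$, and uniform remaining coordinates of $\ba$. If $b$ is uniform, then so is $\ba$.

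A \emph{point} consists of probes $\xi_1,\dots,\xi_d$ at a common vertex, a set $P\subseteq\Sigma_B$, and a map $\omega:\Sigma_B\to\{1,\dots,d\}$. It belongs to $S(\ba,\bal)$ if some $\xi_u$ has the form $(\ba,i,e)$ with
\[
\phi_e(\alpha_i)\in P\quad\text{and}\quad\omega(\phi_e(\alpha_i))=u.
\]

To draw a tuple, choose $b$ uniformly and put each label into $P$ independently with probability $z$. Then form $N$ points with this same $P$, using independent random probes at $b$ and independent uniform maps $\omega$. This experiment has a uniform sample space of polynomial size, and we list one tuple for each sample.

Suppose that a labeling satisfies all edges. For each $\ba$, choose the set given by its labels. With probability $z$, the label $\beta$ of $b$ lies in $P$. In that event, each point of the tuple is covered through its probe number $\omega(\beta)$. This is the Yes case.

Now suppose that no labeling satisfies more than a fraction $\delta$ of the edges. Fix a family $\A$ of at most $\lambda k$ sets. Let $\nu(\ba)$ count its sets with first index $\ba$, so that $\E[\nu(\ba)]\le\lambda$. For a probe $\xi=(\ba,i,e)$, define the list
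\[
L(\xi)=\{\phi_e(\alpha_i):S(\ba,\bal)\in\A\},
\]
which has at most $\nu(\ba)$ elements.

First, we claim that two independent probes $\xi,\xi'$ at a uniform $b$ satisfy
\begin{align}\label{eq:collide}
\Pr[L(\xi)\cap L(\xi')\ne\emptyset]\le2\lambda/K+K^2\delta .
\end{align}
By Markov's inequality, the probability that either probe has $\nu>K$ is at most $2\lambda/K$. For the other term, label the graph at random. Each $a$ draws a uniform $i$, a uniform $\ba$ with $a_i=a$, and a uniform set $S(\ba,\bal)\in\A$, and takes the label $\alpha_i$. Each $b$ draws a random probe $\xi'$ and takes a uniform label from $L(\xi')$. A vertex with nothing to choose from takes any label. For a uniform edge $e=(a,b)$, the triples $(\ba,i,e)$ and $\xi'$ are independent random probes at a uniform $b$. If both have $\nu\le K$ and their lists meet, then $e$ is satisfied with probability at least $K^{-2}$. This proves \eqref{eq:collide}.

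Second, let $g(\ba)=(1-z/d)^{\nu(\ba)}$. Its mean $\bar g$ is at least $(1-z/d)^\lambda$, by Jensen's inequality. Let $g_b$ be the mean of $g$ over a random probe at $b$, and let $g^{(i)}(a)=\E[g\,|\,a_i=a]-\bar g$. The functions $g^{(i)}(a_i)$ are the projections of $g-\bar g$ onto mutually orthogonal subspaces, so $\sum_i\E[(g^{(i)})^2]\le1$. Moreover, $g_b-\bar g$ is the average of $g^{(i)}(a)$ over $i$ and over the edges $(a,b)$ at $b$. Jensen's inequality and biregularity now give
\begin{align}\label{eq:sample}
\E[(g_b-\bar g)^2]\le1/n .
\end{align}

Third, condition on $b$ and on the $Nd$ probes of a tuple, and suppose that their lists are pairwise disjoint. The events that the different points are covered then depend on $P$ and on the maps $\omega$ through disjoint sets of labels, so they are independent. A point whose probes $\xi_u$ have first entries $\ba_u$ stays uncovered with probability
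\[
\prod_{u=1}^d(1-z/d)^{|L(\xi_u)|}\ge\prod_{u=1}^dg(\ba_u).
\]
The probes are independent given $b$. By \eqref{eq:collide}, any $j$ given positions are therefore all covered with probability at most
\[
(Nd)^2(2\lambda/K+K^2\delta)+\E[(1-g_b^d)^j].
\]
The map $y\mapsto(1-y^d)^j$ is decreasing and $Nd$-Lipschitz on $[0,1]$. By \eqref{eq:sample}, the last expectation is at most
\[
\big(1-(1-z/d)^{\lambda d}\big)^j+Nd/\sqrt n .
\]
Choose $d$ large, then $n$ and $K$ large, and finally $\delta$ small. The total is then at most $\chi^j+\epsilon$ for all $j\le N$.
\end{proof}

\subsubsection{Reduction to diagnosis}
\begin{proof}[Proof of Theorem \ref{thm:hard}]
The expected reward of a polynomial-time policy can be computed by simulating it on every object. It therefore suffices to exhibit NP-hard gaps between $f^*_k$ and $f^*_\ell$.

Start from an instance of Lemma \ref{lem:gap}, and let $\ell=\lfloor\lambda k\rfloor$. Take integers $0\le T_0<T$ and $m$ with $p_0\triangleq(T-1)N/m<1$. The actions are the sets. The states are the pairs $(I,\tau)$ of a listed tuple and a type $\tau\in\{1,\dots,T\}$, and each state has $m$ modes.

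If $\tau>T_0$, then $(I,\tau)$ has one \emph{marked} mode for each type $\tau'\ne\tau$ and each position $i\le N$. In this mode, action $S$ returns $(\tau',1)$ if $S$ contains the $i$th point of $I$, and $(\tau',0)$ otherwise. In all remaining modes, including all modes when $\tau\le T_0$, every action returns $(\tau,0)$. The marked objects have total probability at most $p_0$.

Suppose that a nonempty family $\A$ of actions has returned only $(\tau',0)$. All states of type $\tau'$ survive. A state $(I,\tau)$ with $\tau\ne\tau'$ is eliminated exactly when $\tau\le T_0$ or $\A$ covers all of $I$. Let $c$ be the fraction of fully covered tuples, and let $e_0=T_0/T$. The reward $R$ of this history satisfies
\begin{align}\label{eq:R}
e_0+(1-e_0)c-1/T\le R\le e_0+c,
\end{align}
and $R=c/2$ if $T=2$ and $T_0=0$.

In the Yes case, perform the $k$ given sets. Every unmarked object then produces such a history with $c\ge z$.

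In the No case, consider any policy in $\Pi_\ell$ that takes at least one action. Let $\A_{\tau'}$ be the family that it performs when all outcomes are $(\tau',0)$. Each of these families has $c\le\chi^N+\epsilon$. An object whose outcomes have first entry $\tau'$ leaves this path only if it is marked and $\A_{\tau'}$ covers its point. By the No condition with $j=1$, the objects that leave their paths have total probability at most $p_0\min\{1,\chi+\epsilon\}$. Their reward is at most one.

(a) Write $\Gamma=\Gamma(\theta,\varphi)<1$ and $z_0=\min\{1,1/\theta\}$. Then $\Gamma+(1-\Gamma)z_0\ge\varphi$. Choose a rational $e_0$ with $\Gamma<e_0<\min\{1,\Gamma+\eta/2\}$. Since $\varphi<1$, we have $e_0+(1-e_0)z_0>\varphi$. We can thus choose a rational $z\in(0,z_0)$ and an integer $T>4/\eta$ such that $T_0=e_0T$ is an integer and
\[
e_0+(1-e_0)z-2/T\ge\varphi .
\]
Let $N=\lfloor m/T^2\rfloor$, $\lambda=\theta\ln m$ and $\epsilon=\eta/8$, so that $p_0\le1/T$. Because $z\theta<1$,
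\[
\chi^N\le\exp(-Nm^{-z\theta})<\eta/8
\]
for all large $m$. By \eqref{eq:R}, the Yes case has $f^*_k\ge\varphi$, and the No case has $f^*_\ell\le e_0+\chi^N+\epsilon+1/T<\Gamma+\eta$.

(b) Take $T=N=2$, $T_0=0$ and $\epsilon=z^2$, so that $p_0=2/m$. The Yes case has $f^*_k\ge(1-2/m)z/2$. Since $\chi\le z\lambda$, the No case has
\[
f^*_\ell\le z^2(\lambda^2+1)/2+2(z\lambda+z^2)/m .
\]
As $z\to0$, the ratio of the second bound to the first tends to $4\lambda/(m-2)<\rho$.

(c) Take a Set Cover instance with ground set $\Omega\ne\emptyset$. Use two states $x_1,x_2$ and the modes $\Omega\cup\{*\}$. In mode $u\in\Omega$, action $S$ returns $1$ if $u\in S$ and $0$ otherwise, for both states. The object $(x_1,*)$ always returns $0$, and $(x_2,*)$ copies $(x_2,u_0)$ for some fixed $u_0\in\Omega$. Every object other than $(x_1,*)$ agrees on all actions with an object of the other state, so it earns nothing. The object $(x_1,*)$ earns a positive reward exactly when the chosen sets cover $\Omega$. Hence $f^*_k>0$ if and only if at most $k$ sets cover $\Omega$.
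\end{proof}

\subsection{Proof of the Ratio Guarantee (Theorem \ref{thm:ratio})}\label{app:ratio}

We may assume that the instance is reduced, since merging affects neither $\zeta_G$ nor the policy. Fix the set $\Lambda$ reached by the first stage, and put $\lambda=(\ell-t_0)/k$.

\begin{lem}\label{lem:two}
Let $O\subseteq\V$ with $|O|\le k$.

(i) If $\lambda\ge\rho\zeta_G+\ln\frac1{1-\rho}$, the greedy set $A$ for $G$ satisfies $J(A)\ge\rho J(O)$.

(ii) If $\lambda\ge\hat\zeta\ln\frac1{1-\rho}$, the same holds for the greedy set for $J$.
\end{lem}

\begin{proof}
(i) Let $D=\PP[U(A)\setminus U(O)]$. At any intermediate set $A'\subseteq A$, adding all of $O$ would increase $G$ by at least $\max\{D,G(O)-G(A')\}$. Since $G$ is a coverage function, the greedy step gains at least $1/k$ of this amount. Let $g(s)$ interpolate the greedy values linearly, with $k$ steps per unit of $s$. Then $g'(s)\ge\max\{D,G(O)-g(s)\}$ between breakpoints. Thus $g$ reaches $\rho G(O)$ by time $\ln\frac1{1-\rho}$, and it grows at rate at least $D$ afterwards. Hence
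\begin{align}\label{eq:G}
G(A)\ge\rho\,(G(O)+\zeta_GD).
\end{align}

Write $u=\PP[U(A)]$ and $w=W(U(A))$, and define $u^*,w^*$ in the same way for $O$. By \eqref{eq:cells}, $w\le w^*+\zeta_GD$. If $u\ge u^*$, then
\begin{align*}
uw-u^*w^*&=(u-u^*)w+u^*(w-w^*)\\
&\le u-u^*+\zeta_GD .
\end{align*}
If $u<u^*$, then $w^*\ge u^*>u$, and so
\begin{align*}
uw-u^*w^*&=u(w-w^*)-(u^*-u)w^*\\
&\le u\,(u-u^*+\zeta_GD).
\end{align*}
Since $u-u^*=G(O)-G(A)$, inequality \eqref{eq:G} gives $J(O)-J(A)\le(1/\rho-1)G(A)$ in both cases. The claim follows because $G(A)\le J(A)$.

(ii) Fix any set $A$, and let $U=U(A)$, $u=\PP[U]$ and $w=W(U)$. Let $B=U\setminus U(O)$ and $D=\PP[B]$. Consider the states that occur in $U$ but not in $U\setminus B$. Let $E_1$ be the prior mass of those with exactly one object in $U$, and let $E_2$ be the prior mass of the others. Then
\[
J(A\cup O)-J(A)=Dw+(u-D)(E_1+E_2).
\]
Each object of $B$, and hence each state counted in $E_1$, is removed by a single action of $O$. Applying the same identity to each such action gives
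\[
\sum_{v\in O}\big(J(A\cup\{v\})-J(A)\big)\ge Dw+(u-D)E_1 .
\]
The sum $\sum_{(x,q)\in B}\PP[x]$ is at least $2E_2$, and it is also at least $W(B)+E_2\ge D+E_2$. Thus \eqref{eq:cells} yields $E_2\le(\hat\zeta-1)D$. Since $u\le w$, we get $(u-D)E_2\le(\hat\zeta-1)Dw$. Consequently, $J(A\cup O)-J(A)$ is at most $\hat\zeta$ times the sum of the single-action gains.

As $J$ is monotone, each greedy step gains at least $(J(O)-J(A))/(\hat\zeta k)$. As $J(\emptyset)\ge0$, the final value is at least $(1-e^{-\lambda/\hat\zeta})J(O)\ge\rho J(O)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
The split of $v$ is the minimum, over $y$, of the mass of the compatible objects whose outcome is not $y$. It can therefore only decrease as observations accumulate. Each first-stage step removes at least the largest current split. Hence every split in $\Lambda$ is at most $1/t_0$.

Let $A$ be the set performed in the second stage. Objects in $U(A)$ earn $1-W(U(A))$. Every other object of $\Lambda$ ends with a compatible set of mass at most $1/t_0$, so it earns at least $1-\zeta_G/t_0$. Thus $\Lambda$ contributes at least $(1-\zeta_G/t_0)J(A)$ to $f_{avg}(\pi^{two}_\ell)$.

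Next, follow an optimal $\pi^*\in\Pi_k$, answering each action $v$ with $y_v$, until it stops or the history becomes impossible. Let $O$ be the set of actions taken. Under $\pi^*$, all objects of $U(O)$ produce this same history, so each earns at most $1-W(U(O))$. All other objects earn at most one. Thus $\Lambda$ contributes at most $J(O)$ to $f^*_k$.

By Lemma \ref{lem:two}, $J(A)\ge\rho J(O)$. The possible sets $\Lambda$ partition the objects, and summing over them completes the proof.
\end{proof}

\end{document}
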